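# A CUBE ROOT LAW FOR CROSS-VALIDATED FEATURE SELECTION IN ULTRAHIGH DIMENSIONAL SLICED INVERSE REGRESSION AND DISCRIMINANT ANALYSIS

Claude

*Autonomous unpublished manuscript*

Once predictors have been ranked, the number to keep is often chosen by minimizing the cross-validated misclassification error of linear discriminant analysis (LDA). We determine when this rule is selection consistent. We assume a fixed number of active predictors with smooth class densities, inactive predictors that are conditionally Gaussian, and a training size $m$ with $\log n\ll\log p\ll m\le(1-c)n$. The ranking must place the active predictors first and then favor spuriously strong ones. For any number and arrangement of splits, consistency requires $m=o(n^{2/3}\log p)$. This condition is also sufficient when population LDA is a nondegenerate optimum among linear rules. Thus $K$-fold cross-validation with fixed $K$, however often it is repeated, is then consistent if and only if $\log p\gg n^{1/3}$. When $\log p\ll n^{1/3}$, it selects of the order of $n^{1/3}/\log p$ false predictors and has excess error of order $n^{-2/3}$. For two slices and marginal independence sliced inverse regression, with inactive predictors independent of the active ones, we obtain the limit law of the number of false predictors. It is the law of the minimizer of a Gaussian process with linear drift. The process is the sum of a fractional Brownian motion of index $1/4$, which repetition removes, and a smooth component, which it does not.

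*Key words and phrases.* Cross-validation, cube root asymptotics, linear discriminant analysis, selection consistency, sliced inverse regression.

## 1. Introduction

Many methods for selecting among $p\gg n$ predictors proceed in two steps: they rank the predictors by a utility, and then cut the list. Ranking has been studied extensively since Fan and Lv (2008) and Fan and Fan (2008). For model-free selection, Yu, Dong and Shao (2016) built marginal utilities from sliced inverse regression (SIR) [Li (1991)]. They proved that a suitable cutoff recovers the active set even when $p$ grows exponentially. That cutoff depends on the unknown signal strength. For applications they therefore proposed to split the sample repeatedly, classify the sliced response by LDA, and minimize the total number of validation errors. The same criterion is standard in high dimensional classification [Tibshirani et al. (2002), Ambroise and McLachlan (2002), Shao et al. (2011)]. Their consistency theorems do not cover this last step.

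Much of the selection theory for cross-validation concerns smooth losses. In linear models of fixed dimension, Shao (1993) showed that consistency calls for a training size $m=o(n)$; see also Zhang (1993). Feng and Yu (2019) treated high dimensional generalized linear models with small training sets, and Lyu et al. (2024) proved inconsistency results for graphical models. Yang (2007) compared general regression procedures and asked whether averaging over splits can rescue an inconsistent splitting ratio. He showed that it cannot in a normal mean example.

The closest work is Yang (2006), who compared two classifiers. He showed that the required validation size is governed by their probability of disagreement, divided by the squared difference of their errors. For one split and one pair of models, this already suggests the exponent found below. Cube root rates are also familiar for minimizers of an empirical error count [Kim and Pollard (1990)], and Hall and Kang (2005) found cross-validated error counts unsuitable for bandwidth choice. To our knowledge, no existing result gives a necessary and sufficient condition, or the number of false selections, when a whole ranking is recomputed on each of many overlapping training sets.

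We give such results for a fixed number of active predictors and conditionally Gaussian inactive ones, with $\log n\ll\log p\ll m\le(1-c)n$. Under regularity conditions on the class densities and the ranking, the deciding quantity is
$$\vartheta_n=\frac{n^{2/3}\log p}{m}.$$
If $\vartheta_n$ stays bounded, cross-validation is inconsistent for every family of splits. This holds even though the ranking contains the true model and the signals have fixed strength, and it requires no parametric link. If population LDA is a nondegenerate optimum among linear rules, then $\vartheta_n\to\infty$ gives consistency, while $\vartheta_n\to0$ gives of the order of $1/\vartheta_n$ false predictors. For two slices and marginal independence SIR, with inactive predictors independent of the active ones, we find their limiting distribution. The obstruction is the random number of observations lying just on the wrong side of the decision boundary. All splits share these observations, so averaging cannot remove their effect.

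We index the cutoff by the number of predictors retained. Yu, Dong and Shao (2016) instead illustrate their proposal with a fixed grid of thresholds of order $(\log p/n)^{1/2}$. Such a grid lies far above the level $\log p/n$ of the inactive utilities considered here, so it excludes noise by itself. Our results concern what cross-validation does without this restriction.

Section 2 describes the procedure and the effect of a false predictor. Section 3 states the main theorems, Section 4 verifies the ranking condition, and Section 5 gives the limit law. Section 6 discusses limitations. The theorems are proved in the Appendix.

## 2. The principle of the cube root law

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $p$ or the splits.

Let $Y\in\{1,\dots,H\}$ be a class label, or the label of a fixed slice of a continuous response, and put $\pi_\ell=\Pr(Y=\ell)$. Let $\mathbf x\in\mathbb R^p$ have mean zero and covariance $\Sigma$. The active set $\mathcal A$ has size $a$. The integers $a\ge1$ and $H\ge2$ and the law of $(\mathbf x_{\mathcal A},Y)$ do not depend on $n$.

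For a sample of size $m$, let $\hat\pi_\ell$ be the slice proportions and $\bar{\mathbf x}$ the mean. Let $\hat\mu_\ell$ be the $\ell$th slice mean minus $\bar{\mathbf x}$, and $\hat V$ the pooled within-slice covariance with divisor $m$. LDA on a set $S$ predicts the label that maximizes
$$(\mathbf x-\bar{\mathbf x})_S^{\rm T}\hat V_{SS}^{-1}\hat\mu_{\ell,S}-\tfrac12\hat\mu_{\ell,S}^{\rm T}\hat V_{SS}^{-1}\hat\mu_{\ell,S}+\log\hat\pi_\ell .\tag{2.1}$$
The separation that it achieves in the sample is
$$F(S)=\sum_\ell\hat\pi_\ell\,\hat\mu_{\ell,S}^{\rm T}\hat V_{SS}^{-1}\hat\mu_{\ell,S}.$$

A *ranking* is a measurable rule that orders the predictors from a sample. Given $n$ i.i.d. observations, let $D_1,\dots,D_T$ be validation sets of size $v=n-m$. The number $T$ and the sets are arbitrary, but do not depend on the data. For each $t$, rank the predictors using the observations outside $D_t$, and fit LDA to the first $r$ of them on those observations. Define
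$$\Xi(r)=\frac1T\sum_{t=1}^T\frac nv\,\#\{i\in D_t:\text{ this fit misclassifies observation }i\},\qquad 1\le r\le a+k_n .$$
For a nonrandom tolerance $\tau_n\ge0$, let $\hat r$ be the smallest $r$ with $\Xi(r)\le\min\Xi+\tau_n$. Ordinary cross-validation has $\tau_n=0$. The selected set $\hat{\mathcal A}$ consists of the first $\hat r$ predictors in the full-sample ranking.

Put $L=\log p$, $\varepsilon=L/m$ and $\vartheta_n=n^{2/3}\varepsilon$. Throughout we assume
$$\log n=o(L),\quad \limsup m/n<1,\quad k_n\ge1,\quad k_n\varepsilon\to0,\quad k_n\vartheta_n\to\infty,\quad \tau_n=o(n).\tag{2.2}$$
The conditions on $k_n$ say that the largest model can be estimated and that the list is not cut off prematurely.

Let $\mathbf z=(1,\mathbf x_{\mathcal A}^{\rm T})^{\rm T}$. For $\theta=(\theta_1,\dots,\theta_H)$, let $R(\theta)$ be the error probability of the rule $\arg\max_\ell\theta_\ell^{\rm T}\mathbf z$. Write $s_\ell=\theta_\ell^{*{\rm T}}\mathbf z$ for the population version of (2.1) with $S=\mathcal A$. We use the following conditions.

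**(C1)** The eigenvalues of $\Sigma$ lie in $[c,C]$, and $\mathbf x_{\mathcal A^c}=B\mathbf x_{\mathcal A}+\mathbf w$, where $\mathbf w\sim N(0,\Gamma)$ is independent of $(\mathbf x_{\mathcal A},Y)$.

**(C2)** Given $Y=\ell$, the vector $\mathbf x_{\mathcal A}$ has a positive $C^1$ density $g_\ell$ with $g_\ell(x)+\|\nabla g_\ell(x)\|\le Ce^{-c\|x\|^2}$. Each $s_\ell$ is the unique largest score at some point, and $R$ is $C^2$ near $\theta^*$.

**(C3)** For samples of size $m$, with probability $1-O(n^{-2})$, the first $a$ predictors in the ranking form $\mathcal A$, and the set $S_k$ of the next $k$ predictors satisfies
$$F_k:=F(\mathcal A\cup S_k)-F(\mathcal A)\ge ckL/m,\qquad 1\le k\le k_n .$$
The same holds with $n$ in place of $m$.

**(C4)** The point $\theta^*$ minimizes $R$. The Hessian $J$ of $R$ with respect to the $H$ intercepts has rank $H-1$ at $\theta^*$. The infimum of $R$ over rules that ignore some active predictor exceeds $R(\theta^*)$.

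Condition (C1) holds for every link when $\mathbf x$ is normal with well-conditioned covariance, and a similar model is used by Jiang and Liu (2014). It implies that $B$ has bounded operator norm and that the eigenvalues of $\Gamma$ lie in $[c,C]$. For $H=2$, the smoothness of $R$ in (C2) follows from the density bound by differentiation under the integral. Condition (C3) says that the ranking is correct and then, as a search among $p$ candidates tends to do, finds spuriously strong predictors. It is verified in Section 4.

Condition (C4) is not needed for the inconsistency results. Conditions (C2) and (C4) both hold in the following two examples:

- normal classes with a common covariance and affinely independent means, where $\mathcal A$ is the support of the discriminant directions;
- normal $\mathbf x$ with $H=2$ and $\Pr(Y=1\mid\mathbf x)=F_0(\beta^{\rm T}\mathbf x)$, where $\beta$ has support $\mathcal A$ and $F_0$ has a symmetric, positive, bounded and continuous density.

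In both examples LDA is the unique Bayes rule, and moving a boundary costs at least a multiple of the squared displacement.

LDA is affine invariant, so we may use the coordinates $(\mathbf x_{\mathcal A},\mathbf w)$. For $b=(b_1,\dots,b_H)$, let $\varphi(\theta,b)$ be the rule $\arg\max_\ell(\theta_\ell^{\rm T}\mathbf z+b_\ell^{\rm T}\mathbf w)$. Write the rule (2.1) fitted on $\mathcal A\cup S_k$ as $\varphi_k=\varphi(\theta^k,b^k)$, so that $b^0=0$. Let $\lambda_k$ be its error probability minus that of $\varphi_0$. Probabilities for a new observation, given the training sample, are denoted by $\Pr_*$.

**Proposition 2.1.** *Assume (C1)–(C3). On an event $\mathcal E$ determined by the training sample, with probability $1-O(n^{-2})$, the following hold for large $n$, uniformly over $0\le l<k\le k_n$.*

(a) *$\|\theta^0-\theta^*\|\le C(\log n/m)^{1/2}$, $\|\theta^k-\theta^0\|\le Ck\varepsilon$, $\|b^k\|^2\asymp F_k\asymp k\varepsilon$, and $\sum_\ell\hat\pi_\ell b^k_\ell=0$.*

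(b) *$\Pr_*(\varphi_k\ne\varphi_l)\le C(F_k-F_l)^{1/2}$.*

(c) *$|\lambda_k|\le Ck\varepsilon$. Under (C4), $\lambda_k=\frac12\operatorname{tr}(Jb^{k{\rm T}}\Gamma b^k)+o(k\varepsilon)\ge ck\varepsilon$.*

PROOF. In the new coordinates define
$$\hat C=\hat V_{w\mathcal A}\hat V_{\mathcal{AA}}^{-1},\qquad G=\hat V_{ww}-\hat C\hat V_{\mathcal Aw},\qquad U_\ell=\hat\mu_{\ell,w}-\hat C\hat\mu_{\ell,\mathcal A}.$$
By block inversion, $b^k_\ell$ equals $G_{S_kS_k}^{-1}U_{\ell,S_k}$ padded with zeros. The $\ell$th score of $\varphi_k$ is that of $\varphi_0$ plus
$$b_\ell^{k{\rm T}}\{\mathbf w-\bar{\mathbf w}-\hat C(\mathbf x_{\mathcal A}-\bar{\mathbf x}_{\mathcal A})-U_\ell/2\}.\tag{2.3}$$
Moreover, $\sum_\ell\hat\pi_\ell U_\ell=0$ and $F_k=\sum_\ell\hat\pi_\ell b_\ell^{k{\rm T}}U_\ell$. Since the sets $S_k$ are nested,
$$F_k-F_l=\sum_\ell\hat\pi_\ell(b^k_\ell-b^l_\ell)^{\rm T}G(b^k_\ell-b^l_\ell).\tag{2.4}$$

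Let $\mathcal E^\circ$ be the event on which:

- the slice proportions and the first two slice moments of $\mathbf x_{\mathcal A}$ are within $C(\log n/m)^{1/2}$ of their population values;
- all entries of $\bar{\mathbf w}$, $\hat C$ and the $U_\ell$ are at most $C\varepsilon^{1/2}$ in absolute value;
- $\|G_{SS}-\Gamma_{SS}\|_{\rm op}\le C(k_n\varepsilon)^{1/2}$ whenever $|S|\le2k_n$.

Its probability is $1-O(n^{-2})$. The first statement is Bernstein's inequality. Given the labels and active predictors, the entries in the second statement are centered normal with variance $O(1/m)$, and $mG$ is Wishart with $m-H-a$ degrees of freedom and scale $\Gamma$. The last two statements therefore follow from union bounds and the singular value inequality for Gaussian matrices [Davidson and Szarek (2001)].

Let $\mathcal E$ be the intersection of $\mathcal E^\circ$ with the event in (C3). On $\mathcal E$ we have $F_k\le C\sum_\ell\|U_{\ell,S_k}\|^2\le Ck\varepsilon$. Equations (2.3) and (2.4) give
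$$\|b^k-b^l\|^2\asymp F_k-F_l,\qquad \|\theta^k-\theta^l\|\le C(k\varepsilon)^{1/2}\|b^k-b^l\|.$$
This proves (a).

Part (b) follows from the inequality
$$\Pr\nolimits_*\{\varphi(\theta,b)\ne\varphi(\theta',b')\}\le C(\|\theta-\theta'\|+\|b-b'\|),\tag{2.5}$$
valid for $\theta$ near $\theta^*$. To prove it, note that the $s_\ell$ have distinct slopes by (C2). If the two rules disagree, then some difference between two scores of the first rule has absolute value at most $2\|\theta-\theta'\|\|\mathbf z\|+2\|(b-b')^{\rm T}\mathbf w\|$. Given $\mathbf w$, on the shell $j\le\|\mathbf x_{\mathcal A}\|<j+1$, this confines $\mathbf x_{\mathcal A}$ to a slab of width at most $C\{(j+2)\|\theta-\theta'\|+\|(b-b')^{\rm T}\mathbf w\|\}$. Sum over shells using the density bound, and then integrate over $\mathbf w$.

For (c), the error of $\varphi(\theta,b)$ is the expectation of $R$ after the normal vector $\nu=b^{\rm T}\mathbf w$ is added to the intercepts of $\theta$. Expand $R$ on the event $\|\nu\|\le\|b\|^{1/2}$. The linear term vanishes by symmetry, and the complementary event contributes $o(\|b\|^2)$. As $(\theta,b)\to(\theta^*,0)$, the error is therefore
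$$R(\theta)+\tfrac12\operatorname{tr}(Jb^{\rm T}\Gamma b)+o(\|b\|^2).$$
By (a), $R(\theta^k)-R(\theta^0)=O(k\varepsilon)$. Under (C4) this difference is $o(k\varepsilon)$, because $\nabla R(\theta^*)=0$. Also, $J$ is then nonnegative definite with kernel spanned by $(1,\dots,1)$. Hence $\nu^{\rm T}J\nu\ge c\|\nu\|^2$ whenever $\sum_\ell\hat\pi_\ell\nu_\ell=0$, and (c) follows. □

Proposition 2.1 shows that $k$ false predictors add noise of size $d=(k\varepsilon)^{1/2}$ to the scores. This changes about $nd$ predictions, but raises the expected error count by only about $nd^2$. The fluctuation $(nd)^{1/2}$ matches this increase when $d\asymp n^{-1/3}$. The main task is to show that a fluctuation of this size survives any averaging over splits.

## 3. The consistency threshold and the number of false predictors

**Theorem 3.1.** *Assume (2.2) and (C1)–(C3), and let the splits be arbitrary.*

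(a) *If $\vartheta_n+\tau_nn^{-1/3}$ does not tend to infinity, then $\liminf\Pr(\hat{\mathcal A}=\mathcal A)<1$.*

(b) *If $\vartheta_n+\tau_nn^{-1/3}\to\infty$ and (C4) holds, then $\Pr(\hat{\mathcal A}=\mathcal A)\to1$.*

Under (C1)–(C4), ordinary cross-validation is thus consistent exactly when $m=o(n^{2/3}\log p)$. For repeated half splitting, repeated $K$-fold splitting with fixed $K$, or complete enumeration of the splits of a fixed ratio, the condition is
$$\log p/n^{1/3}\to\infty .$$
The classical condition $m=o(n)$ is not enough. For example, $m=n^{3/4}$ fails whenever $\log n\ll\log p=O(n^{1/12})$. The theorem also identifies a remedy. When $\vartheta_n$ is bounded, a tolerance in the spirit of the one standard error rule restores consistency exactly when it is of larger order than $n^{1/3}$ errors.

Write $X_n\asymp_Px_n$ if $X_n/x_n$ is bounded away from zero and infinity in probability.

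**Theorem 3.2.** *Assume (2.2) and (C1)–(C3), let the splits be arbitrary, and suppose that $\vartheta_n+\tau_nn^{-1/3}\to0$.*

(a) *We have*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\Pr(a\le\hat r\le a+\eta/\vartheta_n)=0 .$$
*In particular, $\Pr(\hat{\mathcal A}=\mathcal A)\to0$.*

(b) *Suppose that (C4) also holds. Then $\Pr(\mathcal A\subset\hat{\mathcal A})\to1$, and the error probability $\hat R$ of full-sample LDA on $\hat{\mathcal A}$ satisfies*
$$|\hat{\mathcal A}\setminus\mathcal A|\asymp_P\frac{m}{n^{2/3}\log p},\qquad \hat R-R(\theta^*)\asymp_P\frac m{n^{5/3}} .$$

For $m\asymp n$ these orders are $n^{1/3}/\log p$ and $n^{-2/3}$. In the consistent regime the excess error is $O_P(1/n)$, since $\nabla R(\theta^*)=0$. Supplying sufficiently many additional noise predictors therefore improves the rate of the cross-validated classifier. Each false predictor becomes harmful enough for the error count to detect it.

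## 4. Marginal SIR and forward selection

We verify (C3) for three rankings. The first two use the utilities of Yu, Dong and Shao (2016), with the covariance taken as known in the second. The first and third need no knowledge of the covariance.

**Proposition 4.1.** *Assume (2.2), (C1) and (C2). Condition (C3) holds for each of the following rankings.*

(a) *Marginal independence SIR, which ranks by $\sum_\ell\hat\pi_\ell\hat\mu_{\ell,j}^2$, provided that $B=0$ and the population utility is positive on $\mathcal A$.*

(b) *Marginal SIR, which ranks by $\sum_\ell\hat\pi_\ell(\Sigma^{-1}\hat\mu_\ell)_j^2$, provided that the population utility is positive on $\mathcal A$.*

(c) *Forward selection, which at each step adds the predictor that maximizes $F$, provided that its first $a$ steps give $\mathcal A$ with probability $1-O(n^{-2})$ at both sample sizes.*

PROOF. We argue with sample size $m$; the argument for $n$ is identical.

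We use a known variance bound [see Guo and Zhang (2022)]. Suppose that the $\zeta_j$ are jointly normal standard vectors with $\operatorname{Cov}(\zeta_i,\zeta_j)=\Omega_{ij}I$. Then
$$\operatorname{Var}\sum_jf_j(\zeta_j)\le\|\Omega\|_{\rm op}\sum_j\operatorname{Var}f_j(\zeta_j).\tag{4.1}$$
Indeed, after a Hermite expansion, the terms of degree $q\ge1$ are quadratic forms in the $q$th Hadamard power of $\Omega$. By Schur's inequality, that power has operator norm at most $\|\Omega\|_{\rm op}$.

Condition on the labels and active predictors, assumed to satisfy the first requirement of $\mathcal E^\circ$. For inactive $j$, the vector $\{(m\hat\pi_\ell)^{1/2}\hat\mu_{\ell,w_j}\}_{\ell\le H}$ is orthogonal to $(\hat\pi_\ell^{1/2})_{\ell\le H}$. Let $\xi_j\in\mathbb R^{H-1}$ be its coordinates in an orthonormal basis of that hyperplane. These vectors are centered normal with $\operatorname{Cov}(\xi_i,\xi_j)=\Gamma_{ij}I$.

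Since $(\Sigma^{-1}\mathbf x)_{\mathcal A^c}=\Gamma^{-1}\mathbf w$, the inactive utilities are $\|\zeta_j\|^2/m$, where $\zeta=\xi$ in (a) and $\zeta=\Gamma^{-1}\xi$ in (b). They are uniformly $O(\varepsilon)$ with the required probability. The active utilities concentrate around positive constants, so $\mathcal A$ is ranked first.

In both cases $\xi_j=c_j\zeta_j+\zeta'_j$, where $c_j\ge c$ and $\zeta'_j$ is a centered normal vector of bounded variance, independent of $\zeta_j$. For $0<\eta<1/2$, choose $y$ so that
$$\sum_j\Pr(\|\zeta_j\|>y)=p^\eta .$$
Then $y^2\ge cL$, with $c$ independent of $\eta$. By (4.1), at least $p^\eta/2\ge k_n$ of the norms exceed $y$, with probability $1-O(p^{-\eta})$. The expected number of $j$ with $\|\zeta_j\|>y$ and $\|\zeta'_j\|>c_jy/2$ is at most $Cp^{\eta-c'}$, where $c'>0$ does not depend on $\eta$. Take $\eta\le c'/2$. With probability $1-o(n^{-2})$, we then have $\|\xi_j\|^2\ge cL$ for all $j\in S_{k_n}$.

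The matrix $\hat C$ is conditionally independent of the slice means of $\mathbf w$, because it is formed from within-slice contrasts. With probability $1-O(n^{-2})$, its rows indexed by the $k_n$ highest ranked inactive predictors are therefore uniformly
$$O\{(\log n/m)^{1/2}\}=o(\varepsilon^{1/2}).\tag{4.2}$$
Hence $\sum_\ell\hat\pi_\ell U_{\ell,j}^2\ge c\varepsilon$ for all $j\in S_{k_n}$. On $\mathcal E^\circ$ this gives $F_k\ge ck\varepsilon$, proving (a) and (b).

For (c), we use the greedy argument of Das and Kempe (2011). For inactive sets $S$, put
$$\tilde F(S)=F(\mathcal A\cup S)-F(\mathcal A)=\max_{\operatorname{supp}b\subset S}\sum_\ell\hat\pi_\ell(2b_\ell^{\rm T}U_\ell-b_\ell^{\rm T}Gb_\ell).$$
The preceding argument with $\zeta=\xi$ supplies, for each $k\le k_n$, a set $S'$ of size $k$ with $\tilde F(S')\ge ck\varepsilon$. For $l<k$, let $\rho_j=\sum_\ell\hat\pi_\ell(U_\ell-Gb^l_\ell)_j^2$, which vanishes on $S_l$. The sparse eigenvalue bounds give
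$$\tilde F(S')-F_l\le C\sum_{j\in S'}\rho_j,\qquad F_{l+1}-F_l\ge c\max_j\rho_j .$$
Thus $F_{l+1}-F_l\ge(c/k)\{\tilde F(S')-F_l\}$. Iterating gives $F_k\ge(1-e^{-c})\tilde F(S')$. □

## 5. The limit law

Let $H=2$. Consider $K$-fold cross-validation with $K\ge2$ fixed and dividing $n$, repeated over $M=M_n$ partitions. Thus $T=KM$ and $m=n(K-1)/K$. We assume that two training sets from different partitions share at most $(1-c)m$ observations. Independent uniform partitions have this property with probability tending to one if $\log M=o(n)$.

Let $f$ be the density of $s_1-s_2$ at zero, and put
$$\kappa=J_{11},\qquad c_*=\Big(\frac{32f^2}{\pi\kappa^4}\Big)^{1/3},\qquad h_n=\frac{2K}{(K-1)\pi_1\pi_2c_*}\cdot\frac{\log p}{n^{1/3}} .$$
For $0\le\alpha\le1$, let $\mathbb G_\alpha$ be the continuous centered Gaussian process on $[0,\infty)$ with covariance
$$\tfrac12\big\{\sqrt u+\sqrt{u'}-\alpha\sqrt{|u-u'|}-(1-\alpha)\sqrt{u+u'}\big\}.\tag{5.1}$$

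**Theorem 5.1.** *In this setting, assume (2.2), (C1), (C2), (C4) and the conditions of Proposition 4.1(a), with $\Gamma_{jj}=1$ for all $j$. Rank by marginal independence SIR, take $\tau_n=0$, and suppose that $1/M_n\to\alpha$.*

(a) *If $h_n\to0$, then*
$$h_n|\hat{\mathcal A}\setminus\mathcal A|\ \xrightarrow{d}\ \arg\min_{u\ge0}\{u+\mathbb G_\alpha(u)\},$$
*and the limit is almost surely positive and finite.*

(b) *If $h_n\to h\in(0,\infty)$, then*
$$|\hat{\mathcal A}\setminus\mathcal A|\ \xrightarrow{d}\ \arg\min_{k=0,1,\dots}\{hk+\mathbb G_\alpha(hk)\}.$$

The process $\mathbb G_1$ is fractional Brownian motion with Hurst index $1/4$. It arises from a similar level-crossing count in the study of medians of Brownian motions [Swanson (2007)]. The process $\mathbb G_0$ is smooth on $(0,\infty)$ and is, up to scale, one studied by Lei and Nualart (2009). In law, $\mathbb G_\alpha=\alpha^{1/2}\mathbb G_1+(1-\alpha)^{1/2}\mathbb G_0$, with independent summands.

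We have $\operatorname{Var}\mathbb G_0(u)=(1-2^{-1/2})\operatorname{Var}\mathbb G_1(u)$. Unlimited repetition therefore makes the limiting cross-validation curve smooth away from the origin, but leaves about 29% of its variance. The link enters only through the scale $h_n$, and the correlations among the inactive predictors do not enter at all.

## 6. Discussions

A correct ranking does not by itself give correct selection when the cutoff minimizes an error count. Under (C1)–(C4), the count cannot resolve excess errors smaller than $n^{-2/3}$ along the path, while one false predictor costs about $\log p/m$. The comparison of these two quantities decides consistency, and their ratio gives the number of false selections.

Several cases remain open. We have not treated growing $a$, weakening signals, non-Gaussian inactive predictors, polynomially growing $p$, or validation fractions tending to zero, such as leave-one-out. Theorems 3.1 and 3.2 apply to any ranking that satisfies (C3), but we have not verified that condition for the Dantzig or estimated precision matrix utilities of Yu, Dong and Shao (2016). The limit law is proved only for two slices and the marginal independence ranking.

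## APPENDIX: PROOFS OF THEOREMS

A subscript $t$ refers to the $t$th training sample. For $i\in D_t$, define
$$\Delta_{i,t,k}=I(\varphi_{t,k}\text{ misclassifies }i)-I(\varphi_{t,0}\text{ misclassifies }i),$$
$$Z_t(k)=I(\mathcal E_t)\frac nv\sum_{i\in D_t}(\Delta_{i,t,k}-\lambda_{t,k}).$$
Let $\bar Z(k)$ and $\bar\lambda(k)$ be the averages over $t$ of $Z_t(k)$ and $I(\mathcal E_t)n\lambda_{t,k}$. Put $\Psi(k)=\Xi(a+k)-\Xi(a)$.

Let $\mathcal O$ be the event that at most a fraction $1/n$ of the events $\mathcal E_t$ fail. By Markov's inequality, $\Pr(\mathcal O)\to1$ whatever the value of $T$. Since $nk\varepsilon=n^{1/3}k\vartheta_n$, on $\mathcal O$ we have
$$|\Psi(k)-\bar\lambda(k)-\bar Z(k)|\le1,\qquad|\bar\lambda(k)|\le Cn^{1/3}k\vartheta_n .\tag{A.1}$$
Under (C4), we also have $\bar\lambda(k)\ge cn^{1/3}k\vartheta_n$ on $\mathcal O$.

**Lemma A.1.** *Let $\sigma_{t,k}=F_{t,k}+k\varepsilon$. Conditionally on the $t$th training sample, on $\mathcal E_t$,*
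$$E\max_{l\le j\le k}|Z_t(j)-Z_t(l)|^8\le Cn^4(\sigma_{t,k}-\sigma_{t,l})^2.\tag{A.2}$$
*Consequently,*
$$E\max_{j\le k}|\bar Z(j)|\le Cn^{1/3}(k\vartheta_n)^{1/4}.\tag{A.3}$$

PROOF. Conditionally, $Z_t(k)-Z_t(l)$ is a sum of independent, bounded and centered variables. By Proposition 2.1(b), its variance is at most $Cn(\sigma_{t,k}-\sigma_{t,l})^{1/2}$. This bound exceeds one when $k>l$. Rosenthal's inequality therefore bounds the eighth moment by the right side of (A.2).

Theorem 1 of Móricz (1976) states that if a given moment of every block sum is bounded by a power greater than one of a superadditive function of the block, then the maximum of the partial sums obeys the same bound up to a constant. This gives (A.2). For (A.3), use $\sigma_{t,k}\le Ck\varepsilon$ and average over $t$. □

We next isolate the fluctuation that all splits share. Call labels $\ell<\ell'$ *adjacent* if at some point $s_\ell=s_{\ell'}$ and all other scores are smaller.

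The adjacency graph is connected. Indeed, if three scores agreed on a hyperplane, one would be a convex combination of the other two and could never be the unique largest, contrary to (C2). Triple ties therefore lie in affine subspaces of codimension at least two. A generic segment joining the interiors of two decision regions avoids them, so it passes only between adjacent labels.

For each adjacent pair, fix a closed ball $Q_{\ell\ell'}$ centered at such a point, on which all other scores are strictly smaller than both $s_\ell$ and $s_{\ell'}$. For $1\le k\le k_n$, put $d=(k\varepsilon)^{1/2}$ and define
$$\mathcal B_k=\bigcup_{\ell<\ell'\ \rm adjacent}\{Y=\ell,\ \mathbf x_{\mathcal A}\in Q_{\ell\ell'},\ d/2<s_{\ell'}-s_\ell\le d\}.$$
The population rule narrowly misclassifies these observations. Each piece has probability of order $d$, and so does $q_k=\Pr(\mathcal B_k)$. Let $N_k$ count the observations of the full sample in $\mathcal B_k$, and define
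$$\mathcal H_k(x)=\{nq_k+x(nq_k)^{1/2}\le N_k\le2nq_k\}.$$
For fixed $x\ge1$, the central limit theorem gives $\Pr\{\mathcal H_k(x)\}\to\bar\Phi(x)$, the standard normal upper tail.

**Lemma A.2.** *There are constants $c_1,C>0$ such that, for large $n$, all $1\le k\le k_n$ and all $x\ge1$,*
$$\Pr\big[\mathcal H_k(x)\cap\mathcal O\cap\{\bar Z(k)>-c_1xn^{1/3}(k\vartheta_n)^{1/4}\}\big]\le\frac Cx\Pr\{\mathcal H_k(x)\}.$$

PROOF. Fix $t$ and a training sample in $\mathcal E_t$, and drop the index $k$ where convenient. Let $I_i$ indicate that observation $i$ lies in $\mathcal B_k$. For $i\in D_t$, let $e_1$ and $e_0$ be the conditional means of $\Delta_{i,t,k}$ given $I_i=1$ and $I_i=0$. Proposition 2.1(b) gives
$$|e_0|\le E(\Delta_{i,t,k}^2\mid I_i=0)\le Cd .$$

We claim that $e_1\le-c$. Because $\log n=o(L)$, both $\theta^0$ and $\theta^k$ are within $o(d)$ of $\theta^*$. Hence $\varphi_{t,0}$ misclassifies every point of $\mathcal B_k$, and $\Delta_{i,t,k}\le0$ there.

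By Proposition 2.1(a) and connectedness, some adjacent pair satisfies $\|b^k_\ell-b^k_{\ell'}\|\ge cd$. On the corresponding piece of $\mathcal B_k$, the rule $\varphi_{t,k}$ is correct whenever $(b^k_\ell-b^k_{\ell'})^{\rm T}\mathbf w>2d$ and $\|b^{k{\rm T}}\mathbf w\|$ is below a small fixed constant. This event has probability at least $c$ and is independent of $(\mathbf x_{\mathcal A},Y)$. The piece carries at least a fixed fraction of $q_k$, so the claim follows.

Thus $\gamma_t=e_0-e_1\in[c,2]$. Let $N_{k,t}=\sum_{i\in D_t}I_i$. Since $\lambda_{t,k}=q_ke_1+(1-q_k)e_0$, we have the identity
$$Z_t(k)=-\gamma_t(N_k-nq_k)+\varrho_t,$$
where
$$\varrho_t=-\gamma_t\Big(\frac nvN_{k,t}-N_k\Big)+\frac nv\sum_{i\in D_t}(\Delta_{i,t,k}-e_{I_i}).$$
Set $\gamma_t=\varrho_t=0$ outside $\mathcal E_t$.

Given $N_k$, the count $N_{k,t}$ is hypergeometric with mean $vN_k/n$ and variance at most $N_k$. The training sample and $(I_i)_{i\in D_t}$ together determine $N_k$. Given these, the last sum has independent centered terms with total variance at most $N_k+Cnd$. Therefore
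$$E(|\varrho_t|\mid N_k)\le C(N_k+nd)^{1/2}.$$
The average $\bar\varrho$ satisfies the same bound, whatever the dependence between splits.

On $\mathcal H_k(x)\cap\mathcal O$ we have $\bar Z(k)\le-cx(nd)^{1/2}+|\bar\varrho|$ and $N_k\le Cnd$. Apply Markov's inequality conditionally on $N_k$, and note that $(nd)^{1/2}=n^{1/3}(k\vartheta_n)^{1/4}$. □

PROOF OF THEOREM 3.1. For (a), pass to a subsequence on which $\vartheta_n+\tau_nn^{-1/3}\le C_1$. Let $k=\lceil1/\vartheta_n\rceil$. Then $1\le k\vartheta_n\le1+C_1$, and $k\le k_n$ eventually. By Lemma A.2 and (A.1), with probability at least $\bar\Phi(x)(1-C/x)-o(1)$,
$$\Psi(k)\le n^{1/3}\{C(1+C_1)-c_1x\}+1.$$
For a sufficiently large fixed $x$, this probability is bounded away from zero and the right side is less than $-\tau_n$. In that event $\hat r\ne a$.

For (b), first consider $r<a$. On $\mathcal E_t$ the fitted rule ignores an active predictor, so by (C4) its error is at least $R(\theta^*)+c$. The error of $\varphi_{t,0}$ tends to $R(\theta^*)$. Each validation count has conditional standard deviation $O(n^{1/2})$. Averaging absolute deviations over $t$ gives
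$$\Pr\big\{\min_{r<a}\Xi(r)\ge\Xi(a)+cn\big\}\to1.$$
Since $\tau_n=o(n)$, it follows that $\Pr(\hat r\ge a)\to1$.

Next let $k_0\ge1$. Divide the range $k\ge k_0$ into the blocks $2^jk_0\le k<2^{j+1}k_0$. Using (A.1), the lower bound on $\bar\lambda$, (A.3) and $n\varepsilon\to\infty$, we obtain
$$\Pr\big\{\min_{k\ge k_0}\Psi(k)\le0\big\}\le o(1)+C\sum_{j\ge0}\frac{(2^{j+1}k_0\vartheta_n)^{1/4}}{2^jk_0\vartheta_n}\le o(1)+C(k_0\vartheta_n)^{-3/4}.\tag{A.4}$$
If $\vartheta_n\to\infty$, take $k_0=1$ to conclude that $\Pr(\hat r=a)\to1$.

In general, take $k_0=\lceil x/\vartheta_n\rceil$ with $x$ large, and use (A.1) and (A.3) for $k<k_0$. This shows that $\min_k\Psi(k)=O_P(n^{1/3})$. Hence $\Pr(\hat r=a)\to1$ also when $\tau_n/n^{1/3}\to\infty$. Every subsequence has a further subsequence falling under one of these two cases. Finally, (C3) for the full sample converts $\hat r=a$ into $\hat{\mathcal A}=\mathcal A$. □

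PROOF OF THEOREM 3.2. For (a), fix a large $x$ and put $j_0=\lceil x^{1/2}/\bar\Phi(x)\rceil$. For $1\le j\le j_0$, let $k(j)=\lceil9^{-j}/\vartheta_n\rceil$. The corresponding widths $d$ are asymptotic to $3^{-j}n^{-1/3}$, so the sets $\mathcal B_{k(j)}$ are eventually disjoint. Their probabilities tend to zero and their expected counts tend to infinity. By the multinomial central limit theorem, their standardized counts converge to independent standard normal variables.

The probability that none of the events $\mathcal H_{k(j)}(x)$ occurs is therefore at most $\exp(-x^{1/2})+o(1)$. The exceptional events in Lemma A.2 have total probability at most
$$Cj_0\bar\Phi(x)/x+o(1)\le Cx^{-1/2}+o(1).$$
Outside these events, on $\mathcal O$, some $j\le j_0$ satisfies
$$\Psi\{k(j)\}\le n^{1/3}\{C9^{-j}-c_1x3^{-j/2}+o(1)\}\le-3^{-j_0/2}n^{1/3}.$$

If also $a\le\hat r\le a+\eta/\vartheta_n$, then $\tau_n=o(n^{1/3})$ implies
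$$\min_{k\le\eta/\vartheta_n}\Psi(k)\le-\tfrac12\,3^{-j_0/2}n^{1/3}.$$
For $\eta\le1$, (A.1) and (A.3) bound the probability of this by $C3^{j_0/2}\eta^{1/4}+o(1)$. Let $n\to\infty$, then $\eta\downarrow0$, and then $x\to\infty$.

For (b), the preceding proof gives $\Pr(\hat r\ge a)\to1$. If $\hat r>a$, then $\Psi(\hat r-a)<0$, since otherwise $r=a$ would also be within the tolerance. Thus (A.4) and part (a) give $\hat r-a\asymp_P1/\vartheta_n$.

Now apply Proposition 2.1 to the full sample. Its bounds are uniform in $k$, so they hold at $k=\hat r-a$. The excess error is a term of exact order $(\hat r-a)L/n$ plus $O_P(1/n)$. The first term has order $L/(n\vartheta_n)=mn^{-5/3}$ and dominates. □

PROOF OF THEOREM 5.1. Put
$$\delta^2=\frac{2L}{m\pi_1\pi_2}=c_*h_nn^{-2/3},\qquad A_n=\frac{\kappa c_*n^{1/3}}2 .$$
Write $\|b\|_\Gamma=(b^{\rm T}\Gamma b)^{1/2}$.

*Step 1: the selected predictors.* Let $\zeta_{t,j}$ be the standardized difference between the two slice means of $w_j$ in training sample $t$. Given the labels, $\zeta_t\sim N(0,\Gamma)$. The inactive predictors are ordered by $|\zeta_{t,j}|$. Let $S_{t,k}$ be the first $k$ in this order.

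Choose $y$ so that the expected number of $|\zeta_{t,j}|$ exceeding $y$ is $n^3$. Then $y^2=2L\{1+o(1)\}$. By (4.1) and a union bound, with probability $1-O(n^{-2})$,
$$y<|\zeta_{t,j}|\le(2L+6\log n)^{1/2}\qquad\text{for all }j\in S_{t,k_n}.$$

Since $\|\Gamma\|^2\le Cp$, at most $Cn^4p$ pairs satisfy $|\Gamma_{ij}|\ge n^{-2}$. Two standard normal variables whose correlation is at most $1-c$ in absolute value both exceed $y$ in absolute value with probability at most
$$4e^{-y^2/(2-c)}\le p^{-1-c'}.$$
This applies to $\zeta_{t,i}$ and $\zeta_{t,j}$ for $i\ne j$, by the eigenvalue bound on $\Gamma$. It also applies to $\zeta_{t,i}$ and $\zeta_{t',j}$ from different partitions, including $i=j$. Indeed, outside an event of probability $O(n^{-2})$ for the labels, their correlation is $\Gamma_{ij}$ times a factor within $o(1)$ of the overlap fraction.

Thus, for each split or each such pair of splits, with probability $1-O(n^{-2})$,
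$$|\Gamma_{ij}|<n^{-2}\quad\text{for distinct }i,j\in S_{t,k_n},\quad\text{and for }i\in S_{t,k_n},\ j\in S_{t',k_n}.\tag{A.5}$$

Let $\beta_{t,k}$ have entries $\delta\operatorname{sign}(\zeta_{t,j})$ on $S_{t,k}$ and zero elsewhere. It depends only on the labels and inactive predictors in training sample $t$, and its norm is always $\delta k^{1/2}$.

Shrink $\mathcal E_t$ so that it includes (4.2) and the single-split statements above. This preserves the earlier lemmas. On $\mathcal E_t$ we have $G_{S_kS_k}=I+o(1)$ in operator norm. Uniformly in $1\le k\le k_n$, it follows that
$$\|b^k_{t,1}-b^k_{t,2}-\beta_{t,k}\|=o(\delta k^{1/2}),\qquad F_{t,k}=\{2+o(1)\}k\varepsilon .\tag{A.6}$$
Proposition 2.1(c) now gives, uniformly on $\mathcal O$,
$$\bar\lambda(k)=\{1+o(1)\}n\kappa k\delta^2/2=\{1+o(1)\}A_nh_nk.\tag{A.7}$$

*Step 2: reduction to independent summands.* Suppose that $h_nk$ is bounded. Let $\epsilon_i=1$ if $Y_i=1$ and $\epsilon_i=-1$ otherwise. Let $X_i$ be $\epsilon_i(s_1-s_2)$ evaluated at observation $i$. Define
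$$\omega_{i,t,k}=\epsilon_i\beta_{t,k}^{\rm T}\mathbf w_i,\qquad\Delta^\circ_{i,t,k}=I(X_i+\omega_{i,t,k}\le0)-I(X_i\le0).$$
Replace $\Delta$ by $\Delta^\circ$ in $Z_t(k)$, again centering given the training sample. By (2.5) and (A.6), the change has conditional variance $o(n^{2/3})$ on $\mathcal E_t$. Dropping the factor $I(\mathcal E_t)$ costs $O(1/n)$ in $L^1$.

Let $\mathcal G$ be generated by all the $(\mathbf w_i,Y_i)$. Given $\mathcal G$, the $X_i$ are independent with bounded Lipschitz densities $f_{Y_i}$, where $\pi_1f_1(0)+\pi_2f_2(0)=f$. In particular, $E(\Delta^\circ_{i,t,k}\mid\mathcal G)$ is a function of $(Y_i,\omega_{i,t,k})$ bounded by $C|\omega_{i,t,k}|$. Given training sample $t$, the sum of these conditional means over $D_t$ has variance $O(nk\delta^2)=O(n^{1/3})$.

Averaging these $L^1$ approximations over the splits yields
$$\bar Z(k)=\sum_{i=1}^n\{\chi_{i,k}-E(\chi_{i,k}\mid\mathcal G)\}+o_P(n^{1/3}),\qquad\chi_{i,k}=\frac1M\sum_{t:\,i\in D_t}\Delta^\circ_{i,t,k}.\tag{A.8}$$
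The summands are bounded by two and are independent given $\mathcal G$.

*Step 3: the covariance.* Let $h_nk\to u$ and $h_nk'\to u'$. For $i\in D_t\cap D_{t'}$, abbreviate $\omega=\omega_{i,t,k}$ and $\omega'=\omega_{i,t',k'}$. The product of the two variables $\Delta^\circ$ is the indicator that $X_i$ lies both between $0$ and $-\omega$ and between $0$ and $-\omega'$. Their covariance given $\mathcal G$ is therefore
$$\tfrac12f_{Y_i}(0)(|\omega|+|\omega'|-|\omega-\omega'|)+O(\omega^2+\omega'^2).$$

Condition on the observations outside $D_t\cap D_{t'}$. This fixes $\beta_{t,k}$ and $\beta_{t',k'}$ and makes these covariances i.i.d. in $i$. Their sum equals
$$|D_t\cap D_{t'}|\frac f{\sqrt{2\pi}}\big(\|\beta_{t,k}\|_\Gamma+\|\beta_{t',k'}\|_\Gamma-\|\beta_{t,k}-\beta_{t',k'}\|_\Gamma\big)$$
up to $o(n^{2/3})$ in $L^1$, uniformly in $t,t'$.

Divide the expression in parentheses by $c_*^{1/2}n^{-1/3}$. By (A.5), it then converges in $L^1$, uniformly, to $\sqrt u+\sqrt{u'}-\sqrt{|u-u'|}$ if $t=t'$. For splits from different partitions it converges to $\sqrt u+\sqrt{u'}-\sqrt{u+u'}$. Distinct folds of one partition are disjoint, and
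$$\sum_t|D_t|=Mn,\qquad\sum_{t\ne t'}|D_t\cap D_{t'}|=M(M-1)n .$$
The definition of $c_*$ gives $f(2\pi)^{-1/2}c_*^{1/2}n^{2/3}/A_n^2=1/2$. Hence the conditional covariance of the sums in (A.8), divided by $A_n^2$, converges in probability to (5.1). The conditional Lindeberg theorem shows that $\bar Z(k)/A_n$ has the finite dimensional limits of $\mathbb G_\alpha$, indexed by $u=\lim h_nk$.

*Step 4: convergence of the minimizer.* Suppose that $h_n\to0$. Divide a fixed interval $[0,u_0]$ into blocks of length $\iota$. By (A.2), (A.6) and Minkowski's inequality, the oscillation of $\bar Z(\lfloor u/h_n\rfloor)/A_n$ on each block has eighth moment at most $C\{\iota+o(1)\}^2$. Summing over the $O(1/\iota)$ blocks proves asymptotic equicontinuity. Together with (A.1) and (A.7), this gives
$$\Psi(\lfloor u/h_n\rfloor)/A_n\ \Rightarrow\ u+\mathbb G_\alpha(u)$$
uniformly on compact sets. If $h_n\to h>0$, bounded sets of indices $k$ are finite, and Step 3 suffices.

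The limit process satisfies
$$\operatorname{Var}\{\mathbb G_\alpha(u)-\mathbb G_\alpha(u')\}=\alpha\sqrt{|u-u'|}+(1-\alpha)\Big\{\sqrt{u+u'}-\frac{\sqrt{2u}+\sqrt{2u'}}2\Big\}.$$
This is at most $C|u-u'|^{1/2}$, so a continuous version exists. It is positive for $u\ne u'$ by strict concavity. Self-similarity of index $1/4$ and the Borel–Cantelli lemma give $\mathbb G_\alpha(u)/u\to0$ almost surely as $u\to\infty$. The minimum is therefore attained, both on the half line and on the lattice.

A continuous Gaussian process on a $\sigma$-compact metric space with nondegenerate increments almost surely has at most one minimizer [Kim and Pollard (1990), Lemma 2.6]. By (A.4) and $\Pr(\hat r\ge a)\to1$, the sequence $h_n(\hat r-a)$ is tight. The argmin theorem [van der Vaart and Wellner (1996), Theorem 3.2.2] now gives both limits for $\hat r-a$, which equals $|\hat{\mathcal A}\setminus\mathcal A|$ with probability tending to one. Positivity of the limit in (a) follows from Theorem 3.2(a). □
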